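# Local finiteness of junctions for analytic Caputo fractional optimal control problems under a generalized Legendre–Clebsch condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extremals given by the Pontryagin maximum principle for nonlinear Caputo systems of order $0<\alpha<1$, with real-analytic data and one control constrained to a compact interval. For control-affine problems we introduce an integer order $k$, defined by a structural condition that is void for $k=1$, and a generalized Legendre–Clebsch coefficient $\kappa$. Our main result states that, if $k\alpha<2$ and if $\kappa<0$ at the zeros of the switching function, then each compact subinterval of the open time interval meets only finitely many bang and singular arcs. Moreover the control is continuous at each bang–singular junction, where the switching function vanishes with order $m+k\alpha/2$ for an odd integer $m$. The bound $2$ cannot be raised. When the Hamiltonian is instead strongly concave in the control, we prove that extremals are analytic outside a locally finite subset of the open time interval. The proofs rest on a continuation of extremals to complex times, which turns the maximization condition of the affine case into a two-phase fractional obstacle problem.

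**Key words.** Optimal control; Caputo derivative; Pontryagin maximum principle; singular arcs; junction conditions; chattering; fractional obstacle problem.

**AMS subject classifications.** 49K15; 49N60; 34A08; 26A33; 35R35.

## 1. Introduction

The Pontryagin maximum principle (PMP) replaces an optimal control problem by a search among extremals. When the control is bounded, an extremal is made of arcs on which the bound is active and arcs on which it is not. Most methods for computing it assume that these arcs are finite in number.

For ordinary differential equations that are affine in a scalar control, this assumption has been examined since the sixties. One differentiates the switching function until the control appears, which takes an even number $2q$ of derivatives along a singular arc. The sign of its coefficient is the generalized Legendre–Clebsch condition [15]. Junctions of order $q=1$ are typically simple, with a jump of the control [20]. For $q=2$ the junction times may accumulate, even with analytic data. This is Fuller's phenomenon [11, 16, 23].

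### 1.1. The structure of extremals in a fractional context

Strong versions of the PMP for fractional dynamics were obtained by Kamocki [14], by Bergounioux and Bourdin [2] for Caputo systems with general terminal constraints, and by Lin and Yong [18] for singular Volterra equations. Second-order necessary conditions followed [4, 22]. For linear time-optimal problems the switching function is explicit [19]. To the best of our knowledge, however, no published result bounds the number of arcs in a nonlinear problem. The question is basic for the shooting methods proposed in [2, Section 5.1].

The classical method is not available, because there is no chain rule with which to differentiate the switching function. The state depends on the whole past of the control, and the adjoint vector on its whole future. In addition, each junction creates singularities in both of them, so analytic data do not produce an equation with analytic coefficients.

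The closest finiteness results belong to the theory of free boundaries. They go back to Lewy [17] for the planar Signorini problem. For the fractional Laplacian with an analytic obstacle we refer to [9, 10, 12]. The two-phase problem with constant coefficients is studied in [1], where the phases are shown to separate when the order of the operator is at most one. These works concern the fractional Laplacian itself. The equation met below has a remainder that depends on the unknown control and is only known to be Hölder continuous. Such a remainder, if it were arbitrary, would allow infinitely many junctions.

### 1.2. Contributions of the present paper

We consider the problem of [2] with analytic data and a scalar control in $[-1,1]$. Our results apply to every extremal that satisfies the stated sign conditions, whatever the Mayer cost and the terminal constraints. They concern times in the open interval $(a,b)$.

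(i) *Control-affine problems* (Theorem 3.4 and Corollary 3.5). The role of the classical integer $2q$ is played by the real number $\delta=k\alpha$, where $k$ is the order of Definition 3.3. If $\delta<2$, each junction time at which $\kappa<0$ is isolated. If it separates a bang arc from a singular arc, the control is continuous there, and we determine the possible vanishing orders of the switching function. The condition $\delta<2$ holds for all $0<\alpha<1$ when $k=1$ or $k=2$.

(ii) *Strongly concave Hamiltonians* (Theorem 3.2). Extremals are analytic outside a locally finite subset of $(a,b)$.

A version of Fuller's example (Proposition 4.1) shows that (i) fails for each value $\delta>2$.

The main tool is Lemma A.1. We freeze the control at a time $s$ and continue the state and the adjoint vector from $s$ into the complex plane. The result is a pseudoanalytic extension in the sense of Dyn'kin [7]. Its $\bar\partial$-derivative is a needle variation vector, as in [2], evaluated at an imaginary time.

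Result (ii) then follows from an argument in the spirit of Hartman and Wintner [13]. For (i) we derive a fractional obstacle problem and proceed in three steps. A Liouville theorem, proved by Carleman's method, removes one phase. A three-ball argument in the manner of Simon [21], based on Almgren's monotonicity formula, treats finite vanishing orders. A moment estimate, which uses analyticity and the control constraint, excludes infinite vanishing orders.

### 1.3. Organization of the paper

Section 2 collects notation and known results. The theorems are stated in Section 3 and illustrated in Section 4. Section 5 lists open questions. The proofs are in Appendix A, and three technical lemmas are in Appendix B.

## 2. Basics on fractional calculus

### 2.1. Riemann–Liouville and Caputo operators

For $\gamma>0$ put $e_\gamma(\zeta):=\zeta^{\gamma-1}/\Gamma(\gamma)$, with the principal branch, and

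$$\mathrm I^\gamma_{a+}[y](t):=\int_a^t e_\gamma(t-s)y(s)\,ds,\qquad \mathrm I^\gamma_{b-}[y](t):=\int_t^b e_\gamma(s-t)y(s)\,ds .$$

The Caputo equation ${}_{\rm c}\mathrm D^\alpha_{a+}[x]=y$, with $y$ bounded, means $x=x(a)+\mathrm I^\alpha_{a+}[y]$. The Riemann–Liouville equation $\mathrm D^\alpha_{b-}[p]=y$, with $y$ integrable, means $p=e_\alpha(b-\cdot)p_b+\mathrm I^\alpha_{b-}[y]$ for some vector $p_b$.

### 2.2. The fractional Laplacian and its extension

Fix $0<\delta<2$. Let $B_r^+$ be the upper half-disc of radius $r$ in the $(t,y)$-plane. Its $\mathrm L^2$ and $\mathrm H^1$ norms are taken with the weight $y^{1-\delta}$. We say that $U\in \mathrm H^1(B_r^+)$ has *flux* $\ell$ if

$$\int_{B_r^+}\nabla U\cdot\nabla\chi\;y^{1-\delta}=c_\delta\int_{-r}^r\ell(t)\chi(t,0)\,dt \tag{2.1}$$

for all smooth $\chi$ vanishing near the half-circle. We call $U$ a *subsolution* if the left-hand side is nonpositive whenever $\chi\ge0$. The function $Y:=c_\delta y^\delta/\delta$ has flux $-1$. We use the following facts.

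**(F1)** [6] Let $P_y(t)$ be the probability density proportional to $(t^2+y^2)^{-(1+\delta)/2}$, and let $P_y^*$ be the same density with $2-\delta$ in place of $\delta$. For a suitable $c_\delta>0$, the *extension* $U=P_y*\sigma$ of a function $\sigma$ has flux $\ell=(-\Delta)^{\delta/2}\sigma$. If $\sigma\in \mathrm H^\delta(\mathbb R)$ and $\ell$ is bounded, then

$$U(t,y)=\sigma(t)-\int_0^y (P^*_\eta*\ell)(t)\,dY(\eta). \tag{2.2}$$

**(F2)** [8], [1, Remark 5.2] Nonnegative subsolutions satisfy the maximum principle and the interior $\mathrm L^2$–$\mathrm L^\infty$ estimate. A function with bounded flux satisfies Hölder and $\mathrm H^1$ estimates on smaller closed half-discs, in terms of its $\mathrm L^2$ norm and the supremum of its flux.

### 2.3. The thin obstacle problem

We say that $U$ solves the *obstacle problem with remainder* $R\in\mathrm L^\infty$ if it has a bounded flux $\mu+R$, with $U\ge0$, $\mu\ge0$ and $\mu U=0$ on $\{y=0\}$. We put

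$$M(r):=\int_0^\pi U(r\cos\theta,r\sin\theta)^2\sin^{1-\delta}\theta\,d\theta,\qquad \|U\|_r^2:=r^{\delta-3}\int_{B_r^+}U^2y^{1-\delta}=\int_0^1M(r\tau)\tau^{2-\delta}d\tau .$$

In the next two facts, $R=0$ and $U\not\equiv0$.

**(F3)** (Almgren's formula; see [5, 12] and [9, Section 2], whose proof applies at any centre on the line.) The function $\log M$ is convex in $\log r$, and it is affine on an interval only if $U$ is homogeneous. By the Cauchy–Schwarz inequality,

$$\|U\|_{2r}^2\le\|U\|_r\|U\|_{4r}, \tag{2.3}$$

with equality only if $U$ is homogeneous in $B^+_{4r}$.

**(F4)** [9, Appendix A] If $U$ is homogeneous, its angular part solves a Sturm–Liouville problem with a Dirichlet or Neumann condition at each end. Hence its degree lies in a countable set $\Lambda$. On each open half-line of $\{y=0\}$, either the trace is positive, or the trace is zero and the flux is positive. In the latter case $U\le-cY$ near each point of the half-line, for some $c>0$. If the trace vanishes on exactly one half-line, the degree is $m+\delta/2$ with $m$ a positive odd integer.

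## 3. Main results and comments

### 3.1. Framework, terminology and assumptions

Let $0<\alpha<1$ and $\beta\ge\alpha$. We consider the problem

$$\text{(OCP)}\qquad\begin{cases}\text{minimize}&\varphi(x(a),x(b))+\mathrm I^\beta_{a+}[F(x,u,\cdot)](b),\\ \text{subject to}&{}_{\rm c}\mathrm D^\alpha_{a+}[x](t)=f(x(t),u(t),t)\in\mathbb R^n,\\ &g(x(a),x(b))\in\mathrm C,\qquad u(t)\in[-1,1].\end{cases}$$

The data satisfy the assumptions of [2, Section 3.1]. In addition, **$f$ and $F$ are real-analytic on $\mathbb R^n\times\mathbb R\times(a,b)$**. Given $p^0\le0$, the Hamiltonian is

$$H(x,u,p,t):=\langle p,f(x,u,t)\rangle+p^0e_\beta(b-t)F(x,u,t).$$

**Definition 3.1.** An *extremal* is a quadruple $(x,u,p,p^0)$, with $x$ continuous on $[a,b]$, $u$ measurable with values in $[-1,1]$, and $p$ integrable and continuous on $(a,b)$, such that

$${}_{\rm c}\mathrm D^\alpha_{a+}[x]=\partial_pH,\qquad \mathrm D^\alpha_{b-}[p]=\partial_xH,\qquad u(t)\in\operatorname*{arg\,max}_{v\in[-1,1]}H(x(t),v,p(t),t)\quad\text{a.e.}$$

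By [2, Theorem 3.12], every optimal solution of (OCP) is part of an extremal. We write $z:=(x,p)$ and $G:=(\partial_pH,\partial_xH)$. The function $z$ is locally $\alpha$-Hölder continuous on $(a,b)$. Statements about $u$ are understood after modification on a null set.

### 3.2. Strongly concave Hamiltonians

**Theorem 3.2.** *Consider an extremal such that $\partial_u^2H(x(t),v,p(t),t)<0$ for all $v\in[-1,1]$ and $t\in(a,b)$. Then $u$ is continuous on $(a,b)$, and $x$, $p$, $u$ are real-analytic outside a set that has no accumulation point in $(a,b)$.*

The proof is given in Appendix A.2.

### 3.3. Control-affine problems

Assume now that $f=f_0+uf_1$ and $F=F_0+uF_1$, so that $H=H_0+uH_1$. The *switching function* is $\sigma(t):=H_1(z(t),t)$, and $u=\operatorname{sign}\sigma$ wherever $\sigma\ne0$.

A *bang arc* is a component of $\{\sigma\ne0\}$. A *singular arc* is a component of the interior of $\{\sigma=0\}$. A *junction time* is a boundary point of $\{\sigma=0\}$ in $(a,b)$. We set

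$$A:=\partial_xf,\qquad B:=f_1,\qquad S:=\partial_xH_1,\qquad Q:=\partial_x^2H,$$

where $S$ is viewed as a linear form and $Q$ as a bilinear form.

**Definition 3.3.** Let $k\ge1$. The problem satisfies condition $(\mathrm O_k)$, and is then said to have *order* $k$, if there are subspaces $V_1,\dots,V_{k-1}$ of $\mathbb R^n$ such that, for all $(x,u,p,t)$,

$$B\in V_1,\qquad AV_i\subset V_{i+1}\ \ (i\le k-2),\qquad SV_i=0\ \ (i\le k-1),\qquad Q(V_i,V_j)=0\ \ (i+j\le k-1).$$

Condition $(\mathrm O_1)$ is void. Under $(\mathrm O_k)$ we put $\delta:=k\alpha$ and define, along an extremal,

$$\kappa(t):=2\cos\frac{\pi\delta}2\;SA^{k-1}B+\sum_{\substack{i+j=k\\ i,j\ge1}}\cos\frac{\pi\alpha(i-j)}2\;Q(A^{i-1}B,A^{j-1}B). \tag{3.1}$$

The identity $SV_i=0$ holds for all $x$ and $p$. It follows that $\partial_xf_1V_i=0$ and $\partial_x^2H_1(V_i,\cdot)=0$. Hence $\kappa$ does not depend on $u$, and it is locally Hölder continuous.

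**Theorem 3.4 (Junction theorem).** *Assume $(\mathrm O_k)$ with $\delta=k\alpha<2$. Let $t_0$ be a junction time of an extremal, with $\kappa(t_0)<0$. Then $t_0$ is isolated among junction times, and one of the following holds.*

(i) *The time $t_0$ separates two bang arcs.*

(ii) *The time $t_0$ separates a bang arc, on which $u=\bar u\in\{-1,1\}$, from a singular arc. There is an odd integer $m\ge1$ such that, as $t\to t_0$,*

$$|\sigma(t)|=|t-t_0|^{m+\delta/2+o(1)}\ \text{ along the bang arc},\qquad u(t)-\bar u=O\big(|t-t_0|^{m-\delta/2-\varepsilon}\big)\ \text{ for all }\varepsilon>0 .$$

*In particular $u$ is continuous at $t_0$.*

**Corollary 3.5.** *Assume $(\mathrm O_k)$ with $k\alpha<2$, and consider an extremal such that $\kappa<0$ at every zero of $\sigma$ in $(a,b)$. Then each compact subinterval of $(a,b)$ meets finitely many bang and singular arcs. The functions $x$ and $p$ are real-analytic on bang arcs, and $u$ is locally Hölder continuous on singular arcs.*

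The proofs are given in Appendices A.3 to A.5.

**Remark 3.6.** Every control-affine problem satisfies $(\mathrm O_1)$, with $\kappa=2\cos(\pi\alpha/2)\,\partial_xH_1\,f_1$. If $f_1$ and $F_1$ do not depend on $x$, this coefficient vanishes. In that case $(\mathrm O_2)$ holds with $V_1=\mathbb R^n$, and $\kappa=\partial_x^2H(f_1,f_1)$. In both situations $\delta<2$ for every $0<\alpha<1$.

**Remark 3.7.** For $\alpha=1$ the coefficient with $k=1$ vanishes identically, and the coefficient with $k=2$ is $-\partial_u\ddot\sigma$. Thus $\kappa<0$ extends the strengthened Kelley condition. The classical orders $q=1$ and $q=2$ correspond to $\delta=2$ and $\delta=4$. The exponent $1-\delta/2$, obtained for $m=1$, tends to zero as $\delta\to2$, in agreement with the jump of the control at a classical junction.

## 4. Two examples

### 4.1. A fractional harvesting problem

Consider the logistic model ${}_{\rm c}\mathrm D^\alpha_{a+}[x]=x(1-x)-(1+u)x$, with fixed initial state and free final state. We maximize the profit $\mathrm I^\beta_{a+}[(1+u)(x-c)](b)$, where $c>0$.

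Optimal solutions are normal [2, Remark 3.17], so we take $p^0=-1$. Then $H_1=-px+e_\beta(b-t)(x-c)$. At a zero of $\sigma$ one finds $SB=-c\,e_\beta(b-t)<0$. Theorem 3.4 and Corollary 3.5 therefore apply with $k=1$, for every $0<\alpha<1$. Any optimal policy has locally finitely many arcs in $(a,b)$, and it passes continuously between bang and singular arcs.

### 4.2. A fractional Fuller problem

Consider the problem

$$\text{minimize }\ \frac12\int_0^1x_1^2,\qquad {}_{\rm c}\mathrm D^\alpha_{0+}[x_i]=x_{i+1}\ \ (i<n),\qquad {}_{\rm c}\mathrm D^\alpha_{0+}[x_n]=u,\qquad x(0)=(\xi,0,\dots,0), \tag{4.1}$$

with $|u|\le1$ and free final state. It has a solution by [2, Theorem 3.1], and we may take $p^0=-1$.

Let $V_i$ be spanned by the last $\min(i,n)$ coordinate vectors. Then $(\mathrm O_{2n})$ holds and $\kappa=-1$. So Corollary 3.5 applies when $n\alpha<1$. For the parking dynamics of [2, Section 4.1], where $n=2$, this means $\alpha<1/2$.

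**Proposition 4.1.** *If $n\alpha>1$ and $\xi>0$ is small enough, the junction times of the optimal solution of (4.1) accumulate at a point of $(0,1/2]$. Hence Theorem 3.4 fails for each value $\delta>2$.*

*Proof.* Put $\gamma:=n\alpha$ and $y:=x_1=\xi+\mathrm I^\gamma_{0+}[u]$. The PMP gives $\sigma=-\mathrm I^\gamma_{1-}[y]$ and $u\sigma=|\sigma|$. Extend $y$ by $\xi$ and $u$ by $0$ to negative times.

*Step 1: $y=0$ on $[1/2,1]$.* We use a local energy method, as in [3]. Let $t_j:=1/2-2^{-j-2}$. Let $\chi_j$ be a smooth cutoff with values in $[0,1]$, equal to $0$ before $t_{j+1}$ and to $1$ after $t_{j+2}$, with derivatives of order $l$ bounded by $C_l2^{jl}$. Then $\chi_jy=\mathrm I^\gamma_{0+}[\chi_ju+r_j]$, where $r_j$ is the commutator

$$r_j(t)=\frac1{\Gamma(-\gamma)}\,\mathrm{f.p.}\!\int_{-\infty}^t(t-s)^{-1-\gamma}\big(\chi_j(s)-\chi_j(t)\big)y(s)\,ds .$$

Here f.p. is Hadamard's finite part. For integer $\gamma$ this expression is replaced by Leibniz's formula. Multiplying by $y$ and integrating gives

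$$\int_0^1\chi_j(y^2+|\sigma|)=-\int_0^1\sigma r_j. \tag{4.2}$$

Fix a noninteger $\nu\in(\gamma-1,\gamma)$. Put $a_j:=\|y\|_{\mathcal C^\nu[t_j,1]}$ and $\mathcal E_j:=\int_{t_j}^1(y^2+|\sigma|)$. The function $y$ is bounded, uniformly in $\xi\le 1$, in each Hölder space of order less than $\gamma$. Interpolation thus gives $a_j\le C\mathcal E_j^\theta$ for some $\theta>0$. Comparison with $u=0$ gives $\|y\|_{\mathrm L^2(0,1)}\le\xi$. So $\mathcal E_0$ and $\sup|y|$ tend to $0$ with $\xi$.

The commutator has order $\gamma-1$ and vanishes before $t_{j+1}$. Splitting its integral at $s=t_j$, we obtain

$$|r_j(t)|\le C^{j+1}a_j+\chi_j(t)\,C\Big(\sup|y|+\sum_{i=1}^j2^{i\gamma}a_{i-1}\Big).$$

As long as the factor multiplying $\chi_j$ is at most $1/2$, (4.2) yields $\mathcal E_{j+2}\le C^{j+1}\mathcal E_j^{1+\theta}$, after enlarging $C$. Choose $L$ with $L^\theta\ge\max(C,2^{\gamma+1})$, then $\varepsilon$ small, then $\xi$ so small that $\mathcal E_0\le\varepsilon/L$ and $\sup|y|\le\varepsilon$. By induction, the factor stays below $1/2$ and $\mathcal E_j\le\varepsilon L^{-j}$ for all $j$. This proves the claim.

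*Step 2: there is no last bang arc.* Let $t_*\in(0,1/2]$ be minimal such that $y=0$ on $[t_*,1]$. By injectivity of $\mathrm I^\gamma_{1-}$, it is also minimal such that $\sigma=0$ on $[t_*,1]$. If junction times do not accumulate at $t_*$, there is a bang arc $(\tau,t_*)$, on which $u=\bar u$.

Let $l:=\lceil\gamma\rceil\ge2$. The derivatives of $y$ of order less than $l$ vanish at $t_*$. On the arc, $y^{(l)}$ equals $\bar u$ if $\gamma=l$. Otherwise it is a positive multiple of

$$\int_{-\infty}^t(\bar u-u(s))(t-s)^{\gamma-l-1}ds .$$

In both cases it has the strict sign of $\bar u$. By Taylor's formula, $y$ has a constant strict sign on $(\tau,t_*)$. Hence $\sigma(\tau)\ne0$, which forces $\tau=0$. But then $y=\xi+\bar u\,t^\gamma/\Gamma(1+\gamma)$ on $[0,t_*]$, which contradicts $y'(t_*)=0$.

Finally, any $\delta>2$ equals $2n\alpha$ for some $n$ and some $0<\alpha<1$. ∎

## 5. Conclusion

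The following questions are not settled by our results.

- Can junction times accumulate at $a$ or at $b$? Lemma A.1 uses a two-sided neighbourhood of the time under study.
- What happens in the limiting case $k\alpha=2$, or at times where $\kappa$ vanishes? We do not treat the sign $\kappa>0$ either.
- Does finiteness persist with several controls, or with running state constraints?

## Appendix A. Proofs of Section 3

We fix an extremal and translate time so that the point under study is $t_0=0\in(a,b)$.

### A.1. Continuation to complex times

Let $\hat G(z,t)\in\mathbb R^{2n}$ and $\psi(z,t)\in\mathbb R$ be real-analytic near $(z(0),0)$. Put

$$d(s):=G(z(s),u(s),s)-\hat G(z(s),s),\qquad \omega:=e^{-i\pi\alpha},\qquad\Theta:=\operatorname{diag}(\mathrm{Id}_n,\omega\,\mathrm{Id}_n).$$

We write $J[v](\zeta):=\int_0^\zeta e_\alpha(\zeta-\zeta')v(\zeta')\,d\zeta'$, the integral being taken along the segment.

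**Lemma A.1.** *There is $\rho>0$ with the following properties. For $|s|\le\rho$ there is a function $Z(s,\cdot)$, holomorphic near $\Sigma:=\{0<|\zeta|\le\rho,\ |\arg\zeta-\pi/2|\le\pi/6\}$, such that $|Z(s,\zeta)-z(s)|\le C|\zeta|^\alpha$. Let $w(s,\cdot)$ solve*

$$w=e_\alpha\Theta\,d(s)+J[\Theta\,\partial_z\hat G\,w], \tag{A.1}$$

*and let $\Omega:=\partial_z\psi\,w$, where derivatives are evaluated at $(Z(s,\zeta),s+\zeta)$. Then $|\Omega(s,\zeta)|\le C|d(s)||\zeta|^{\alpha-1}$ and, for $-\rho<t<\rho$,*

$$\psi(z(t),t)=h(t)+\frac1\pi\operatorname{Re}\int_{-\rho}^\rho\int_0^\rho\frac{\Omega(s,i\eta)}{t-s-i\eta}\,d\eta\,ds, \tag{A.2}$$

*where $h$ is bounded and holomorphic in the disc $|t|<\rho$. In particular, if $d=0$ near $0$, then $z$ is analytic near $0$.*

*Proof.* We work in the sector $|\arg\zeta-\pi/2|<\pi/3$, with $s$ and $\zeta$ small. Define $Z^0(s,\zeta)$ as the pair

$$x(a)+\int_a^se_\alpha(s+\zeta-r)\,\partial_pH(r)\,dr,\qquad e_\alpha(b-s-\zeta)p_b+\int_s^be_\alpha(r-s-\zeta)\,\partial_xH(r)\,dr,$$

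where the derivatives of $H$ are taken along the extremal. They are integrable on $(a,b)$ and bounded near $0$. Hence $Z^0$ is holomorphic in $\zeta$, satisfies $|Z^0-z(s)|\le C|\zeta|^\alpha$, and is Lipschitz in $s$ with constant $C|\zeta|^{\alpha-1}$. Since $-e_\alpha(-\zeta)=\omega e_\alpha(\zeta)$ in the upper half-plane, we have

$$(\partial_s-\partial_\zeta)Z^0=e_\alpha(\zeta)\,\Theta\,G(z(s),u(s),s)$$

at each Lebesgue point $s$ of $G(z,u,\cdot)$.

On a small sector, $J$ has small norm both for the supremum norm and for the weighted norm $\sup|\zeta|^{1-\alpha}|v(\zeta)|$. By contraction, the equation

$$Z=Z^0+J[\Theta\,\hat G(Z,s+\cdot)]$$

has a holomorphic solution, with $|Z-z(s)|\le C|\zeta|^\alpha$. Cauchy's estimates give $|\partial_\zeta Z|\le C|\zeta|^{\alpha-1}$ near $\Sigma$, for $\rho$ small.

The difference quotients of $Z$ in $s$ solve linear Volterra equations, so they are bounded by $C|\zeta|^{\alpha-1}$. At a Lebesgue point they converge, by dominated convergence in the Neumann series. This gives

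$$\partial_sZ=\partial_sZ^0+J[\Theta(\partial_z\hat G\,\partial_sZ+\partial_t\hat G)].$$

On the other hand, the identity $\partial_\zeta J[v]=e_\alpha v(0)+J[v']$ gives

$$\partial_\zeta Z=\partial_\zeta Z^0+e_\alpha\Theta\hat G(z(s),s)+J[\Theta(\partial_z\hat G\,\partial_\zeta Z+\partial_t\hat G)].$$

Subtracting, we see that $w=(\partial_s-\partial_\zeta)Z$ solves (A.1). The bound on $\Omega$ follows from (A.1).

Define $\Psi(s+i\eta):=\psi(Z(s,i\eta),s+i\eta)$ for $\eta>0$ and $\Psi(s):=\psi(z(s),s)$. Extend $\Psi$ to $\eta<0$ by conjugation. It is continuous on the square $[-\rho,\rho]^2$, and its gradient is $O(|\eta|^{\alpha-1})$. For $\eta>0$ we have $2\bar\partial\Psi=\Omega(s,i\eta)$. The Cauchy transform of $\bar\partial\Psi$ is bounded and continuous, and it differs from $\Psi$ by a holomorphic function. Restricting this identity to the real axis gives (A.2). For the last assertion, take the coordinates of $z$ as $\psi$. ∎

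### A.2. Proof of Theorem 3.2

Near $0$ the maximizer of $H$ is unique and depends continuously on $(z,t)$. So $u$ is continuous.

Suppose first that $|u(0)|<1$, or that $\partial_uH\ne0$ at $t=0$. Then $u(t)=\hat u(z(t),t)$ near $0$, where $\hat u$ is analytic: it is either constant or given by the implicit function theorem. Lemma A.1 with $\hat G=G(z,\hat u,t)$ shows that $z$ and $u$ are analytic near $0$.

In the remaining case we may assume that $u(0)=1$ and $\partial_uH=0$ at $t=0$. Let $\hat u(z,t)$ be the local analytic solution of $\partial_uH=0$. Then $u=\min(\hat u,1)$ near $0$. Apply Lemma A.1 with $\hat G=G(z,1,t)$ and $\psi=\hat u-1$, and put $v(t):=\psi(z(t),t)$. We have $|d|\le C|v|$.

It suffices to prove that $v$ vanishes near $0$ if its zeros accumulate at $0$. Indeed, $u$ is then given by an analytic feedback on each side of $0$ in all cases.

Let $t_1,\dots,t_N$ be distinct zeros of $v$ in $(-\rho/8,\rho/8)$, and let $\Pi(t):=\prod_j(t-t_j)$. Take the divided difference of (A.2) at $t_1,\dots,t_N,t$:

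$$\frac{v(t)}{\Pi(t)}=h[t_1,\dots,t_N,t]+\frac1\pi\operatorname{Re}\iint\frac{\Omega(s,i\eta)}{\Pi(s+i\eta)(t-s-i\eta)}\,d\eta\,ds .$$

The function $v/\Pi$ is integrable on $(-\rho,\rho)$, because $v$ is Hölder continuous. The roots of $\Pi$ are real, so

$$|\Pi(s)|\le\big(1+\eta^2/(4\rho^2)\big)^{-N/2}\,|\Pi(s+i\eta)|.$$

Hence the $\mathrm L^1(-\rho,\rho)$ norm of the last term is at most $\varepsilon_N\|v/\Pi\|_{\mathrm L^1}$, where

$$\varepsilon_N=C\int_0^\rho\eta^{\alpha-1}\log(4\rho/\eta)\big(1+\eta^2/(4\rho^2)\big)^{-N/2}d\eta\longrightarrow0 .$$

We also have $|h[t_1,\dots,t_N,t]|\le C(16/\rho)^N$. For $|t|\le\rho/4$ this is Cauchy's formula on the circle of radius $\rho/2$. For $|t|>\rho/4$, write the divided difference as $h(t)/\Pi(t)$ plus a Cauchy integral on the circle of radius $3\rho/16$.

Thus $\|v/\Pi\|_{\mathrm L^1}\le C(16/\rho)^N$ for large $N$. Let the nodes tend to $0$. Fatou's lemma gives $\int|v(t)||t|^{-N}dt\le C(16/\rho)^N$. Letting $N\to\infty$, we get $v=0$ on $(-\rho/16,\rho/16)$. ∎

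### A.3. An equation for the switching function

From now on the assumptions of Theorem 3.4 are in force. We apply Lemma A.1 with $\hat G=G(z,1,t)$ and $\psi=H_1$, taking $\rho$ so small that $\kappa<0$ on $[-\rho,\rho]$. Set

$$\mu:=\kappa\,(u-1)\ \text{ on }(-\rho,\rho),\qquad\mu:=0\ \text{ elsewhere}.$$

Then $\mu\ge0$, and $\mu=0$ wherever $\sigma>0$.

**Lemma A.2.** *One has $\Omega(s,\zeta)=\mu(s)q(s,\zeta)$, where $q(s,\cdot)$ is holomorphic near $\Sigma$ and*

$$q(s,\zeta)=e^{-i\pi\delta/2}e_\delta(\zeta)+q_1(s,\zeta),\qquad|q_1(s,\zeta)|\le C|\zeta|^{\delta+\alpha-1}.$$

*Proof.* Denote values at $\zeta=0$ by a subscript $0$. We have $d=(u-1)(B_0,S_0^\top)$, so $w=(u-1)(w_1,w_2)$ with

$$w_1=\sum_{i\ge1}(JA)^{i-1}[e_\alpha B_0],\qquad w_2=\sum_{j\ge1}\omega^j(JA^\top)^{j-1}\big[e_\alpha S_0^\top+J[Qw_1]\big].$$

Also $\Omega=(u-1)(Sw_1+B^\top w_2)$.

Sort the terms of $Sw_1+B^\top w_2$ by the number $l$ of kernels $e_\alpha$ that they contain, each $J$ counting as one. There are $l+1$ terms of rank $l$, each bounded by $C^l|\zeta|^{l\alpha-1}/\Gamma(l\alpha)$. Their integrands are of two kinds, with matrices evaluated at various points:

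- $SA\cdots AB$, with $l-1$ factors $A$;
- $Q(A\cdots AB,A\cdots AB)$, with $i-1$ and $j-1$ factors $A$, where $i+j=l$.

Condition $(\mathrm O_k)$ extends to complex arguments by analyticity. So all terms with $l<k$ vanish. The terms with $l>k$ sum to $O(|\zeta|^{\delta+\alpha-1})$. In the terms with $l=k$, freezing the matrices at $\zeta=0$ produces an error of the same size. What remains is

$$e_\delta(\zeta)\Big((1+\omega^k)SA^{k-1}B+\sum_{i+j=k}\omega^jQ(A^{i-1}B,A^{j-1}B)\Big).$$

Since $Q$ is symmetric, this equals $e_\delta(\zeta)e^{-i\pi\delta/2}\kappa(s)$. Dividing by $\kappa(s)$ gives the result. ∎

**Lemma A.3.** *There is a bounded continuous function $\tilde\sigma\in\mathrm H^\delta(\mathbb R)$, equal to $\sigma$ near $0$, such that*

$$(-\Delta)^{\delta/2}\tilde\sigma=\mu+R\quad\text{on }\mathbb R,$$

*where $R$ is bounded and locally Hölder continuous. If $\mu(s)=O(|s|^\nu)$, with $\nu\ge0$ and $\nu+\alpha\notin\mathbb N$, then $R(t)$ equals a polynomial plus $O(|t|^{\nu+\alpha})$ as $t\to0$.*

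*Proof.* Let $\tilde\sigma$ be the integral term of (A.2), which is defined for all real $t$, plus $\chi h$, where $\chi$ is a smooth cutoff equal to $1$ near $0$.

The principal part of $q(s,i\eta)$ is $-ie_\delta(\eta)$. Moreover $\pi^{-1}\operatorname{Re}(-i/(t-i\eta))$ is the classical Poisson kernel. The principal part therefore acts on $\mu$ as the Fourier multiplier $\int_0^\rho e_\delta(\eta)e^{-\eta|\xi|}d\eta$. Multiplied by $|\xi|^\delta$, this is $1$ plus a bounded, exponentially decreasing function. So the principal part and $\chi h$ together contribute $\mu$ plus a smooth bounded function to $(-\Delta)^{\delta/2}\tilde\sigma$.

Next, $(t-i\eta)^{-1}=i\int_0^\infty e^{-\lambda(\eta+it)}d\lambda$. Hence $(-\Delta)^{\delta/2}(t-i\eta)^{-1}=i\Gamma(1+\delta)(\eta+it)^{-1-\delta}$. The contribution of $q_1$ is thus $\int\mathcal K(t,s)\mu(s)\,ds$, where

$$|\partial_t^l\mathcal K(t,s)|\le C_l\int_0^\rho\eta^{\delta+\alpha-1}(\eta+|t-s|)^{-1-\delta-l}d\eta\le C_l'|t-s|^{\alpha-1-l}.$$

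For $l=0$ the middle expression is integrable in $t-s$. These bounds give $\tilde\sigma\in\mathrm H^\delta(\mathbb R)$ and the regularity of $R$.

For the last assertion, subtract from $\mathcal K(\cdot,s)$ its Taylor polynomial at $0$ of degree $\lfloor\nu+\alpha\rfloor$. The coefficients of this polynomial are integrable against $\mu$. Each of the regions $|s|\le2|t|$ and $|s|>2|t|$ then contributes $O(|t|^{\nu+\alpha})$. ∎

### A.4. Three steps near an accumulation point of zeros

**Lemma A.4 (One phase only).** *If the zeros of $\sigma$ accumulate at $0$, then $\sigma\ge0$ near $0$ or $\sigma\le0$ near $0$.*

*Proof.* We only use that $(-\Delta)^{\delta/2}\tilde\sigma$ is bounded, and that near $0$ it equals $\kappa u$ plus a continuous function, with $u=\operatorname{sign}\sigma$ where $\sigma\neq0$. These properties are invariant under $t\mapsto-t$ and under $(\tilde\sigma,u)\mapsto(-\tilde\sigma,-u)$. So we may assume that $\sigma(r_j)=0$ with $r_j\downarrow0$. Put $\sigma_j(t):=r_j^{-\delta}\tilde\sigma(r_jt)$.

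*Compactness.* Fix $\theta$ with $\max(\delta-1,0)<\theta<\delta/2$, and write $\Delta_\tau v:=v(\cdot+\tau)-v$. The Littlewood–Paley piece of $\sigma_j$ at frequency $2^l$ is bounded by $C2^{-l\delta}$, uniformly in $j$. Summing over $l$ gives

$$|\Delta_\tau\Delta_{\tau'}\sigma_j|\le C|\tau|^{\delta-\theta}|\tau'|^\theta .$$

We have $\Delta_1\sigma_j(0)=0$ and $\int_0^1\Delta_\tau\sigma_j=\int_0^\tau\Delta_1\sigma_j$. It follows that

$$|\Delta_\tau\sigma_j(t)|\le C\tau^{\delta-\theta}(1+|t|)^\theta\qquad(0<\tau\le1). \tag{A.3}$$

Let $U_j$ be the extension of $\sigma_j$ plus $R(0)Y$. Its flux is $\mu(r_jt)+R(r_jt)-R(0)$. By (A.3), (2.2) and (F2), along a subsequence:

- $\sigma_j\to\sigma_\infty$ and $U_j\to U_\infty$ locally uniformly, the latter also weakly in $\mathrm H^1_{\rm loc}$;
- the fluxes converge weakly-$*$ to the flux $\mu_\infty$ of $U_\infty$;
- formula (2.2) holds for $U_\infty$, $\sigma_\infty$ and $\mu_\infty$.

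Put $K:=2|\kappa(0)|$. Then $0\le\mu_\infty\le K$, with $\mu_\infty=0$ where $\sigma_\infty>0$ and $\mu_\infty=K$ where $\sigma_\infty<0$. Also $\sigma_\infty(0)=\sigma_\infty(1)=0$.

*Monotonicity.* By (A.3), the function $W:=\Delta_\tau U_\infty$ is the extension of $\Delta_\tau\sigma_\infty$, and it is $O((1+|t|+y)^\theta)$. Its trace and its flux have a nonpositive product. By Lemma B.3, $\Delta_\tau\sigma_\infty$ does not change sign. One of the two signs occurs for infinitely many dyadic $\tau=2^{-l}$. So $\sigma_\infty$ is monotone, and it vanishes on $[0,1]$.

*Conclusion.* We claim that, after changing $(\tilde\sigma,u)$ into $(-\tilde\sigma,-u)$ if necessary, there is $\varepsilon>0$ such that

$$\sigma_\infty\le0\quad\text{and}\quad\mu_\infty\ge\varepsilon\qquad\text{on }(-1/4,1/4). \tag{A.4}$$

This change replaces $\mu_\infty$ by $K-\mu_\infty$. If $\sigma_\infty\equiv0$, then $W\equiv0$ for all $\tau$. So $\mu_\infty$ is constant, and we can arrange that $\mu_\infty\ge K/2$.

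Otherwise we arrange that $\sigma_\infty$ is nondecreasing. Then $v:=\Delta_{1/2}\sigma_\infty$ is nonnegative and not identically zero. Let $|t|<1/4$. If $\sigma_\infty(t)<0$, then $\mu_\infty(t)=K$. If $t$ is interior to the interval $\{\sigma_\infty=0\}$, then $v$ vanishes near $t$, and

$$\mu_\infty(t+1/2)-\mu_\infty(t)=-c\int\frac{v(s)\,ds}{|t-s|^{1+\delta}}\le-\varepsilon,$$

with $\varepsilon>0$ independent of $t$. This proves (A.4).

By (A.4) and (2.2), $U_\infty\le-cY$ on $B^+_{1/8}$ for some $c>0$. Where the trace of $U_j$ is positive, its flux tends to zero locally uniformly. Lemma B.2, rescaled, gives $\sigma_j\le0$ on $[-1/16,1/16]$ for large $j$. ∎

**Lemma A.5 (No infinite order).** *If the zeros of $\sigma$ accumulate at $0$, and if $\mu(s)=O(|s|^\nu)$ for every $\nu$, then $\sigma$ vanishes near $0$.*

*Proof.* In (A.2), move the segment $[0,i\rho]$ to the segment $L_s$ of length $\rho$ and argument $\pi/3$ if $s>0$, or $2\pi/3$ if $s<0$. On the connecting arcs we have $|s+\zeta|\ge\rho$, so their contribution can be included in $h$. Thus

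$$\sigma(t)=h(t)+\frac1\pi\operatorname{Re}\int_{-\rho}^{\rho}\mu(s)\int_{L_s}\frac{q(s,\zeta)}{t-s-\zeta}\,\frac{d\zeta}i\,ds ,$$

where the Taylor coefficients of $h$ at $0$ satisfy $|h_N|\le C(2/\rho)^N$. On $L_s$ we have $|s+\zeta|\ge|s|+|\zeta|/2$ and $|t-s-\zeta|\ge c(|t-s|+|\zeta|)$.

Expand $(t-s-\zeta)^{-1}$ in powers of $t$. Since $|s|^{-N}\mu(s)$ is bounded for every $N$, the function $\sigma$ has an asymptotic expansion at $0$ to all orders. Its coefficients are $h_N-\int\mu\,c_N$, where

$$c_N(s):=\frac1\pi\operatorname{Re}\int_{L_s}\frac{q(s,\zeta)}{(s+\zeta)^{N+1}}\,\frac{d\zeta}i .$$

They all vanish, because the zeros of $\sigma$ accumulate at $0$.

Let $N\ge4$ be even. In the principal part of $q$, prolong $L_s$ to a full ray, at the cost of an error $O((2/\rho)^N)$. Then rotate this ray onto the real half-line that has the sign of $s$, which gives a Beta integral. Bound the part with $q_1$ in absolute value. We obtain, uniformly in $N$ and $s$,

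$$c_N(s)=-\frac{\sin(\pi\delta/2)}\pi\,\frac{\Gamma(N+1-\delta)}{N!}\,|s|^{\delta-N-1}+O\big(N^{-\delta-\alpha}|s|^{\delta+\alpha-N-1}\big)+O\big((2/\rho)^N\big).$$

We have $\sin(\pi\delta/2)>0$ and $\Gamma(N+1-\delta)/N!\sim N^{-\delta}$. So the first term dominates the second for large $N$. Since $\mu\ge0$, it follows that

$$\int\mu(s)|s|^{\delta-N-1}ds\le CN^\delta(2/\rho)^N .$$

Letting $N\to\infty$ gives $\mu=0$ on $(-\rho/2,\rho/2)$. By (A.2), $\sigma$ is analytic near $0$. Its zeros accumulate there, so it vanishes near $0$. ∎

**Lemma A.6 (Finite order).** *Assume that $\sigma\ge0$ near $0$ and that $\nu^*:=\sup\{\nu\ge0:\mu(s)=O(|s|^\nu)\}$ is finite. Then junction times do not accumulate at $0$. If $0$ separates a bang arc from a singular arc, the estimates of Theorem 3.4(ii) hold.*

*Proof. Step 1: a three-ball statement.* For each real $\lambda\notin\Lambda$ there is $\varepsilon>0$ with the following property. If $U$ solves the obstacle problem in $B_4^+$ with remainder $R$, and $\|R\|_{\mathrm L^\infty}\le\varepsilon\|U\|_2$, then

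$$\|U\|_4\le2^\lambda\|U\|_2\quad\Longrightarrow\quad\|U\|_2\le2^\lambda\|U\|_1. \tag{A.5}$$

Otherwise, normalize a sequence of counterexamples by $\|U\|_2=1$. By Lemma B.1, a subsequence converges to a solution with zero remainder such that $\|U\|_2=1$, $\|U\|_4\le2^\lambda$ and $\|U\|_1\le2^{-\lambda}$. Equality then holds in (2.3). So the limit is homogeneous of degree $\lambda$, which contradicts $\lambda\notin\Lambda$.

*Step 2: homogeneous limits.* Choose $\nu\ge0$ such that $\mu=O(|s|^\nu)$ and $\nu':=\nu+\alpha$ is a noninteger larger than $\nu^*$. By Lemma A.3, $R=T+O(|t|^{\nu'})$ for a polynomial $T$. Define

$$T_0:=T,\qquad T_{l+1}:=-\frac{T_l''}{(2l+2)(2l+2+\delta)} .$$

The finite sum $Y\sum_ly^{2l}T_l(t)$ has zero trace and flux $-T$. Add it to the extension of $\tilde\sigma$. Near $0$, the resulting function $U$ has trace $\sigma$ and solves the obstacle problem with remainder $O(|t|^{\nu'})$. Lemma B.1, rescaled, gives

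$$\|\mu\|_{\mathrm L^\infty(-r/2,r/2)}\le C\big(r^{-\delta}\|U\|_r+r^{\nu'}\big). \tag{A.6}$$

Fix $\lambda_0\in(\delta+\nu^*,\delta+\nu')\setminus\Lambda$, and put $n_j:=\|U\|_{2^{-j}}$. By (A.6) and the definition of $\nu^*$, the sequence $a_j:=2^{j\lambda_0}n_j$ is unbounded. So there are arbitrarily large $j$ with $a_j\ge\max(1,a_{j-1})$.

The function $U(2^{-j-1}\cdot)$ has remainder $O(2^{-j(\delta+\nu')})$ in $B_4^+$. For such a large $j$, this is at most $\varepsilon n_j$. Then (A.5) gives $a_{j+1}\ge a_j$. By induction, $(a_j)$ is eventually nondecreasing. Therefore

$$2^{-j(\delta+\nu')}=o(n_j),\qquad d_j:=\log_2(n_{j-1}/n_j)\le\lambda_0\quad\text{for large }j .$$

The definition of $\|U\|_r$ also gives $d_j\ge(\delta-3)/2$.

For any $\lambda\notin\Lambda$ and all large $j$, (A.5) now shows that $d_j\le\lambda$ implies $d_{j+1}\le\lambda$. Since $\Lambda$ is countable, $d_j$ converges to some $\lambda^*$.

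By Lemma B.1, the functions $U_j:=U(2^{-j}\cdot)/n_j$ form a relatively compact sequence for locally uniform convergence. Each limit $U_\infty$ solves the obstacle problem with zero remainder, and $\|U_\infty\|_{2^l}=2^{l\lambda^*}$ for all $l\in\mathbb Z$. By (2.3), $U_\infty$ is homogeneous of degree $\lambda^*$.

*Step 3: conclusion.* Let $t_i\to0$ with $t_i\ne0$, and choose $j_i$ such that $2^{j_i}|t_i|\in[1/2,1]$. Along a subsequence, $2^{j_i}t_i\to t_\infty\ne0$ and $U_{j_i}\to U_\infty$. By (F4) there are two cases.

- The trace of $U_\infty$ is positive at $t_\infty$. Then $\sigma(t_i)$ is comparable to $n_{j_i}$, and in particular it is positive, for large $i$.
- One has $U_\infty\le-cY$ near $(t_\infty,0)$. Then Lemma B.2, rescaled, shows that $\sigma$ vanishes on a neighbourhood of $t_i$ for large $i$.

In neither case is $t_i$ a junction time. So junction times do not accumulate at $0$.

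Suppose now that $0$ separates a bang arc from a singular arc. By the same alternative, each limit $U_\infty$ has positive trace on the bang side and zero trace on the singular side. By (F4), $\lambda^*=m+\delta/2$ with $m$ odd. Since $d_j\to\lambda^*$, we have $\|U\|_r=r^{\lambda^*+o(1)}$. The first case above gives the estimate on $\sigma$. Inequality (A.6), together with $2^{-j(\delta+\nu')}=o(n_j)$, gives the estimate on $u-1=\mu/\kappa$. ∎

### A.5. End of the proofs

*Proof of Theorem 3.4.* If $0$ is an isolated zero of $\sigma$, we are in case (i). Otherwise, Lemma A.4 shows that $\sigma$ does not change sign near $0$. The substitution $u\mapsto-u$ changes the sign of $\sigma$ and preserves $\kappa$. So we may assume that $\sigma\ge0$ near $0$.

Since $0$ is a junction time, $\sigma$ does not vanish identically near $0$. Lemma A.5 therefore gives $\nu^*<\infty$. By Lemma A.6, there is no other junction time near $0$. On each side of $0$, then, $\sigma$ is either positive or identically zero. Both behaviours occur, because $0$ is a junction time and is not an isolated zero. So we are in case (ii), and Lemma A.6 gives the estimates. ∎

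*Proof of Corollary 3.5.* The set of junction times is closed in $(a,b)$, and its points are isolated by Theorem 3.4. Hence it is locally finite. Analyticity on bang arcs follows from Lemma A.1, applied with the constant value of the control. Near a point of a singular arc, $\tilde\sigma$ vanishes, so $(-\Delta)^{\delta/2}\tilde\sigma$ is smooth. By Lemma A.3, $\mu$ is Hölder continuous there, and so is $u=1+\mu/\kappa$. ∎

## Appendix B. Three technical results

Let $E$ be the extension of a smooth function with values in $[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-3/4,3/4)$. The flux of $E$ is bounded, and $E$ has a positive minimum on the closed unit half-circle. The first two lemmas are variants of standard estimates for obstacle problems.

**Lemma B.1.** *Let $U$ solve the obstacle problem in $B_1^+$ with remainder $R$, and let $r<1$. A Hölder norm and the $\mathrm H^1$ norm of $U$ on $B_r^+$, as well as $\|\mu\|_{\mathrm L^\infty(-r,r)}$, are bounded by $C_r(\|U\|_1+\|R\|_{\mathrm L^\infty})$.*

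*Proof.* Test (2.1) with $\chi U/\sqrt{U^2+\varepsilon^2}$, use $\mu U=0$, and let $\varepsilon\to0$. This shows that $|U|+\|R\|_{\mathrm L^\infty}Y$ is a subsolution. By (F2), $U$ satisfies the required bound in the supremum norm on smaller half-discs. It remains to bound $\mu$, since (F2) then gives the other estimates.

After rescaling and covering, we may assume that $U$ is continuous on $\overline{B_1^+}$, and we only need a bound on $(-1/2,1/2)$. For a suitable constant $C$, the function $V:=U+C(\sup|U|)E$ is nonnegative on $\partial B_1^+$, hence in $B_1^+$. Testing its equation with $\chi(1-V/\varepsilon)^+$, where $\chi\ge0$, gives

$$c_\delta\int\ell_V\,\chi\,(1-V/\varepsilon)^+\le\int_{\{V<\varepsilon\}}|\nabla V||\nabla\chi|\,y^{1-\delta}\longrightarrow0\qquad(\varepsilon\to0),$$

where $\ell_V$ is the flux of $V$. So $\ell_V\le0$ a.e. where the trace of $V$ vanishes. On $(-1/2,1/2)$ this means that $\mu\le|R|+C'\sup|U|$ where $U=0$. Elsewhere $\mu=0$. ∎

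**Lemma B.2.** *For each $c>0$ there is $\varepsilon>0$ with the following property. Let $U\in\mathrm H^1(B_1^+)$ be continuous on $\overline{B_1^+}$, with bounded flux $\ell$. Assume that $U\le-cY+\varepsilon$, and that $\ell\le\varepsilon$ a.e. where the trace of $U$ is positive. Then the trace of $U$ is nonpositive on $[-1/2,1/2]$.*

*Proof.* Choose $\varepsilon'>0$ so that the flux $\ell_V$ of $V:=-cY+\varepsilon'E$ is at least $c/2$. Take $\varepsilon<c/2$ so small that $U<V$ on the half-circle. On the diameter, $U>V$ implies $U>0$, hence $\ell<\ell_V$. Testing the equation of $U-V$ with $(U-V)^+$ gives $U\le V$. The trace of $V$ vanishes on $[-1/2,1/2]$. ∎

**Lemma B.3.** *Let $W$ be continuous on the closed upper half-plane, with locally bounded flux $\ell$ such that $\ell\,W(\cdot,0)\le0$. If $|W|\le C(1+|t|+y)^{\vartheta}$ for some $\vartheta<\delta/2$, then $W$ does not change sign.*

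*Proof.* The functions $W^+$ and $W^-$ are subsolutions. Suppose that neither is identically zero. By the maximum principle, $W$ takes both signs on every large half-circle, so it has a zero on it.

Put $\lambda:=\delta/2$. On $(0,\pi)$ with the weight $\sin^{1-\delta}\theta$, the function $\cos^\delta(\theta/2)$ is the first eigenfunction for a Neumann condition at $0$ and a Dirichlet condition at $\pi$. Its eigenvalue is $\lambda(1-\lambda)$. Apply the corresponding inequality, or its mirror image, on each side of the zero of $W$. For large $r$ we get

$$\int_0^\pi W_\theta^2\sin^{1-\delta}\theta\,d\theta\ge\lambda(1-\lambda)M,$$

where $M$ is defined from $W$ as in Section 2.3.

Let primes denote derivatives with respect to $\tau=\log r$. Testing the equation with $W$ gives

$$r^{1-\delta}M'=2\int_{B_r^+}|\nabla W|^2y^{1-\delta}-2c_\delta\int_{-r}^r\ell\,W(\cdot,0).$$

Hence $M'$ is nonnegative and locally absolutely continuous, and

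$$M''+(1-\delta)M'\ge2\int_0^\pi(W_\tau^2+W_\theta^2)\sin^{1-\delta}\theta\,d\theta .$$

Set $v:=\sqrt M$. The Cauchy–Schwarz inequality gives $v'^2\le\int_0^\pi W_\tau^2\sin^{1-\delta}\theta\,d\theta$. Therefore, for large $\tau$,

$$\big(v'+(1-\lambda)v\big)'\ge\lambda\big(v'+(1-\lambda)v\big).$$

The quantity $v'+(1-\lambda)v$ is positive, so it grows at least like $e^{\lambda\tau}$. Thus $v\ge c\,r^{\delta/2}$ for large $r$, which contradicts the growth assumption. ∎
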